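# Error Moments of Hybrid Diffusion Learning Over Networks: A Counterexample and a Short Proof of Corrected Bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In hybrid diffusion learning, each agent averages with its neighbors and then takes a Newton, quasi-Newton, gradient, or stochastic gradient step. Nassralla, Akl, and Dawy state that, for a small step-size $\mu$, the steady-state mean-square error, fourth-order error moment, and mean error are $O(\mu)$, $O(\mu^2)$, and $O(\mu)$. We show with two agents and quadratic costs that all three statements are false in the stated generality. We then give a short proof of corrected bounds, which involve one extra quantity: the covariance, across agents, between their scaling matrices and their gradients. The second- and fourth-order bounds follow from one scalar inequality and need only the original hypotheses: smooth convex costs of which one is strongly convex, a primitive combination matrix, uniformly bounded and uniformly positive definite scaling matrices, and unbiased noise with controlled fourth moment. The mean bound also requires the Hessians and scaling matrices to be Lipschitz at the minimizer. Under that added condition we prove a converse, which determines exactly when the first two original statements hold. The extra quantity vanishes when the agents share one cost or one scaling matrix.

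**INDEX TERMS** Diffusion strategy, distributed optimization, heterogeneous agents, Lyapunov function, Newton's method, stability analysis, stochastic gradient descent.

## I. INTRODUCTION

Diffusion strategies let a network minimize a sum of private costs using only exchanges between neighbors. When the devices differ in computing power, it is natural to let the stronger ones use curvature information while the weaker ones use stochastic gradients. Nassralla, Akl, and Dawy [1] proposed such a hybrid strategy. Their main result, stated as three theorems, is that it obeys the same steady-state error bounds as ordinary diffusion.

For ordinary diffusion, these bounds are established by Sayed [2, Ch. 9] and, in related form, by Chen and Sayed [3]. The approach of [2], followed in [1], linearizes the error recursion, passes to a Jordan basis, and solves coupled inequalities, with a separate expansion for the fourth moment. Second moments are also commonly treated by combining the error of the network average and the disagreement among agents in one Lyapunov function [4], [5]. A Markov chain analysis [6] gives finer expansions, but assumes symmetric weights, strong convexity of every cost, and independent, identically distributed noise.

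It is also known that unequal local updates can move the limit of a distributed method. This has been shown for unequal numbers of local steps [7], adaptive learning rates [8], and federated preconditioners [9]. The last work isolates the covariance term that we use below. Hybrid Newton and gradient methods that do converge to the exact solution have been built on primal-dual updates [10].

This paper set out to simplify the proof of the result of [1]. That result is false as stated, so we do not prove it at full strength. Our contributions are instead:

- a two-agent counterexample to all three theorems, with the location of the error in the published proof;
- a short proof of corrected second- and fourth-order bounds under the hypotheses of [1], and of a corrected mean bound under an added Lipschitz condition at the minimizer;
- a converse, under the same added condition, showing that the first two published bounds hold exactly when the correction term has the corresponding order.

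The Lyapunov function is of the standard kind found in [4], [5]. The simplification is to prove its one-step inequality before taking expectations. The second moment is then obtained from the $L^1$ norm of that inequality and the fourth from its $L^2$ norm. The latter step is an elementary relative of martingale smoothness arguments [11]. No Jordan form, matrix of coupled inequalities, or fourth-power expansion is needed, and no result of [1] or [2] is used.

Section II gives the model and the counterexample. Section III states the theorems, whose proofs are in the appendices. Section IV treats special cases and shows the limits of the results, and Section V concludes.

## II. PROBLEM FORMULATION

Consider $N$ agents with costs $J_k:\mathbb R^M\to\mathbb R$. The combination matrix $A=[a_{lk}]$ is nonnegative and primitive, and its columns sum to one. Its Perron vector satisfies $Ap=p$, $\mathbb 1^Tp=1$, and $p_k>0$. For $i\ge1$, the strategy of [1] is

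$$
\begin{cases}
\psi_{k,i-1}=\sum_l a_{lk}\,\omega_{l,i-1},\\[2pt]
\omega_{k,i}=\psi_{k,i-1}-\mu_kY_{k,i-1}\big[\nabla J_k(\psi_{k,i-1})+s_{k,i}\big].
\end{cases}\tag{1}
$$

The scaling matrix $Y_{k,i}$ is $[\nabla^2J_k(\psi_{k,i})]^{-1}$ for a Newton agent, an approximation of it for a quasi-Newton agent, and $I$ for gradient descent (GD) and stochastic gradient descent (SGD). The term $s_{k,i}$ is the gradient noise. The variables $\omega_{k,i}$, $Y_{k,i}$, and $s_{k,i}$ are measurable with respect to the history $\mathcal F_i$, and the initial iterates have finite fourth moments.

The step-sizes are constant in time and have fixed positive ratios. Put

$$
\mu=\sum_kp_k\mu_k,\qquad q_k=\frac{p_k\mu_k}{\mu},\qquad J=\sum_kq_kJ_k .
$$

Then $\sum_kq_k=1$, $\mu$ is a fixed multiple of $\mu_{\max}$, and $\mu J$ is the aggregate cost of [1]. Let $\omega^o$ minimize $J$, and write $\widetilde\omega_{k,i}=\omega^o-\omega_{k,i}$.

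**Assumption 1 (Hypotheses of [1]).**

(a) Each $J_k$ is convex and twice differentiable with an $L$-Lipschitz gradient, and at least one is strongly convex. Hence $J$ is $\nu$-strongly convex for some $\nu>0$.

(b) Each $Y_{k,i}$ is symmetric, and $c_1I\le Y_{k,i}\le c_2I$ for constants $c_1,c_2>0$.

(c) $\mathbf E[s_{k,i}\mid\mathcal F_{i-1}]=0$ and $\mathbf E[\|s_{k,i}\|^4\mid\mathcal F_{i-1}]\le\beta^4\|\omega^o-\psi_{k,i-1}\|^4+\sigma^4$.

These conditions come from Assumption 1, equation (52), and Lemma 1 of [1]. We do not need the noise to be uncorrelated across agents.

**Assumption 2 (Regularity at the Minimizer).** There are a constant $K$ and fixed symmetric matrices $c_1I\le Y_k^o\le c_2I$ such that, for all $k$, $i$, and $\omega$,

$$
\|\nabla^2J_k(\omega)-\nabla^2J_k(\omega^o)\|\le K\|\omega-\omega^o\|,\qquad
\|Y_{k,i}-Y_k^o\|\le K\|\psi_{k,i}-\omega^o\| .
$$

A Lipschitz Hessian is used in [1, (54)], although it is not listed among the hypotheses there. The second condition is trivial for GD and SGD. For a Newton agent whose inverse Hessian obeys (b) everywhere, it follows from the first through $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$. For a quasi-Newton agent it is a real restriction.

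### A. THE PUBLISHED CLAIMS AND A COUNTEREXAMPLE

Theorems 1–3 of [1] assert that, for every agent and all small $\mu$,

$$\limsup_{i\to\infty}\mathbf E\|\widetilde\omega_{k,i}\|^2=O(\mu),\tag{P1}$$

$$\limsup_{i\to\infty}\mathbf E\|\widetilde\omega_{k,i}\|^4=O(\mu^2),\tag{P2}$$

$$\limsup_{i\to\infty}\|\mathbf E\,\widetilde\omega_{k,i}\|=O(\mu).\tag{P3}$$

**Example 1.** Take two agents with all $a_{lk}=1/2$ and $\mu_1=\mu_2=\mu<1$. Agent 1 runs Newton's method and agent 2 runs GD, on the costs

$$
J_1(u,v)=\tfrac12(u-2)^2+(v-2)^2,\qquad J_2(u,v)=\tfrac12(u^2+v^2).
$$

All hypotheses of [1] hold, as does Assumption 2, and $\omega^o=(1,4/3)$. Both $\psi_{k,i}$ equal the average $x_i$ of the two iterates. The scaled gradients are $x_i-(2,2)$ and $x_i$, so

$$
x_i=(1-\mu)x_{i-1}+\mu\,(1,1).
$$

The two iterates therefore converge to $(1\pm\mu)(1,1)$, each at distance at least $1/3-\mu$ from $\omega^o$. Thus (P1), (P2), and (P3) all fail. ∎

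If agent 2 runs SGD instead, the means obey the same recursion and the three claims still fail. Reweighting the aggregate cost does not help either. The gradients at $(1,1)$ are $(-1,-2)$ and $(1,1)$, so this point minimizes no nontrivial weighted sum of $J_1$ and $J_2$.

The published proof breaks between [1, (98)] and [1, (100)]. The former contains a forcing term proportional to $\|\bar b\|^2/\mu$, where $\bar b=-\sum_kp_k\mu_kY_k^o\nabla J_k(\omega^o)$. This term has order $\mu$, but the latter records it as $O(\mu^2)$. In ordinary diffusion $\bar b=0$. With unequal scaling matrices, $\bar b$ need not vanish.

### B. THE MISMATCH TERM

Define the centroid $x_i=\sum_kp_k\omega_{k,i}$, the average scaling $\bar Y_i=\sum_kq_kY_{k,i}$, and the *mismatch*

$$
\varepsilon_i=\sum_kq_k\,(Y_{k,i}-\bar Y_i)\big(\nabla J_k(x_i)-\nabla J(x_i)\big).\tag{2}
$$

Expanding the product gives the identity

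$$
\sum_kq_kY_{k,i}\nabla J_k(x_i)=\bar Y_i\nabla J(x_i)+\varepsilon_i,\tag{3}
$$

which appears with uniform weights in [9]. The network thus follows a descent direction for $J$, perturbed by $\varepsilon_i$.

## III. STABILITY ANALYSIS

Below, $C$ and $\mu_o$ denote positive constants that do not depend on $\mu$, $i$, or the initial iterates. The value of $C$ may change from line to line. All upper limits are taken as $i\to\infty$ and may be infinite.

### A. CORRECTED BOUNDS ON THE ERROR MOMENTS

#### 1) THEOREM 1: SECOND-ORDER MOMENT

Under Assumption 1, for $\mu<\mu_o$ and every $k$,

$$
\limsup\mathbf E\|\widetilde\omega_{k,i}\|^2\le C\big(\mu+\limsup\mathbf E\|\varepsilon_i\|^2\big).
$$

*Proof:* See Appendix B.

#### 2) THEOREM 2: FOURTH-ORDER MOMENT

Under Assumption 1, for $\mu<\mu_o$ and every $k$,

$$
\limsup\mathbf E\|\widetilde\omega_{k,i}\|^4\le C\big(\mu^2+\limsup\mathbf E\|\varepsilon_i\|^4\big).
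$$

*Proof:* See Appendix C.

#### 3) THEOREM 3: MEAN ERROR

Under Assumptions 1 and 2, for $\mu<\mu_o$ and every $k$,

$$
\limsup\|\mathbf E\,\widetilde\omega_{k,i}\|\le C\big(\mu+\limsup\mathbf E\|\varepsilon_i\|^2+\limsup\|\mathbf E\,\varepsilon_i\|\big).
$$

*Proof:* See Appendix D.

### B. NECESSITY OF THE CORRECTION

#### 1) THEOREM 4: CONVERSE

Let Assumptions 1 and 2 hold, and put $b=\sum_kq_kY_k^o\nabla J_k(\omega^o)$. For $m=2,4$,

$$
\|b\|^m+\limsup\mathbf E\|\varepsilon_i\|^m\le C\max_k\,\limsup\mathbf E\|\widetilde\omega_{k,i}\|^m .
$$

*Proof:* See Appendix E.

Consequently, under Assumptions 1 and 2:

- (P1) holds if and only if $\limsup\mathbf E\|\varepsilon_i\|^2=O(\mu)$.
- (P2) holds if and only if $\limsup\mathbf E\|\varepsilon_i\|^4=O(\mu^2)$.
- Either claim forces $b=0$.

We claim no converse for (P3).

## IV. CASE STUDIES

The mismatch depends on the trajectory. In the cases of Sections IV-A and IV-B, however, the bounds can be read off from the problem data.

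### A. SHARED SCALING OR SIMILAR COSTS

**Corollary 1.** Let Assumption 1 hold. Suppose that either

(a) at each time all agents use the same scaling matrix, as in any mixture of GD and SGD; or

(b) all agents have the same cost, and run any mixture of the four methods.

Then (P1) and (P2) hold. If Assumption 2 also holds, so does (P3).

*Proof:* One factor in each term of (2) vanishes, so $\varepsilon_i=0$. ∎

Case (a) recovers the classical bounds [2] for recursion (1). Case (b) is the cost setting of the experiments in [1], although those experiments also use a line search, which we do not analyze.

More generally, suppose that $\|\nabla J_k-\nabla J\|\le\zeta$ everywhere. Then $\|\varepsilon_i\|\le c_2\zeta$, and under Assumption 1 the second and fourth moments are $O(\mu+\zeta^2)$ and $O(\mu^2+\zeta^4)$.

### B. NEWTON AGENTS WITH QUADRATIC COSTS

**Corollary 2.** Let Assumption 1 hold. Suppose that no agent runs a quasi-Newton method, and that each Newton agent has a positive definite quadratic cost with minimizer $\theta_k$. Let $\omega^\star$ minimize

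$$
\sum_{k\ \text{Newton}}\frac{q_k}{2}\|\omega-\theta_k\|^2+\sum_{k\ \text{other}}q_kJ_k(\omega).
$$

Then (P1) and (P2) hold with $\omega^\star$ in place of $\omega^o$. So does (P3), if the Hessians are Lipschitz at $\omega^\star$.

*Proof:* The scaled gradient of a Newton agent is $\psi-\theta_k$, so that agent is running GD on $\frac12\|\omega-\theta_k\|^2$. The modified costs satisfy Assumption 1(a), and the noise bound holds about $\omega^\star$ with larger constants. Apply Corollary 1(a). ∎

In this class, (P1) and (P2) hold as published exactly when $\omega^\star=\omega^o$.

### C. A COMMON MINIMIZER IS NOT SUFFICIENT

One might hope to repair [1] by assuming only that $b=0$. This fails even when all costs share a minimizer.

**Example 2.** Keep the network and the two methods of Example 1, and take

$$
J_1(u,v)=u^2+\frac{\cos2\pi u}{4\pi^2}+\tfrac12(v-5u)^2,\qquad J_2(u,v)=\tfrac12(u+v)^2 .
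$$

Both costs are minimized at the origin, so $b=0$. Since

$$
\nabla^2J_1=\begin{pmatrix}27-\cos2\pi u&-5\\-5&1\end{pmatrix},
$$

Assumptions 1 and 2 hold. At $(1,-3)$ we have $\nabla J_1=(42,-8)$, so $[\nabla^2J_1]^{-1}\nabla J_1=(2,2)$, while $\nabla J_2=(-2,-2)$. If both agents start there, the centroid never moves, and (P1)–(P3) fail. ∎

### D. THE MEAN BOUND NEEDS BOTH REGULARITY CONDITIONS

**Example 3.** Keep the same network, with $M=1$ and a common cost, so that $\varepsilon_i=0$. Agent 1 runs SGD with independent, equiprobable noise values $\pm2$. Consider two choices.

(i) $J(\omega)=\omega^2/2$, and agent 2 uses $Y_{2,i}=1+\frac12\operatorname{sgn}\psi_{2,i}$. Put $\varphi(x)=|x|/4$.

(ii) Agent 2 runs GD and $J'(x)=x+\varphi(x)$, where $\varphi(x)=\frac12\int_0^{|x|}\min(\sqrt t,1)\,dt$.

Each choice satisfies Assumption 1 and violates just one condition of Assumption 2. In both,

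$$
x_i=x_{i-1}-\mu\big(x_{i-1}+\varphi(x_{i-1})\pm1\big),\qquad 0\le\varphi(x)\le|x| .\tag{4}
$$

For small $\mu$, this gives $\mathbf Ex_i^2\ge(1-2\mu)^2\mathbf Ex_{i-1}^2+\mu^2$, so $\liminf\mathbf Ex_i^2\ge\mu/4$. Theorem 2 gives $\limsup\mathbf Ex_i^4\le C\mu^2$. The Paley–Zygmund inequality, $\Pr(Z\ge\frac12\mathbf EZ)\ge(\mathbf EZ)^2/(4\mathbf EZ^2)$ for $Z=x_i^2$, then yields $\Pr(|x_i|\ge\sqrt\mu/4)\ge c$ for large $i$, with $c>0$ independent of $\mu$.

Since $\mathbf Ex_i$ is bounded, (4) shows that the time average of $\mathbf Ex_i+\mathbf E\varphi(x_i)$ tends to zero. Hence

$$
\limsup|\mathbf Ex_i|\ge c\,\varphi(\sqrt\mu/4).
$$

The right side has order $\mu^{1/2}$ in (i) and $\mu^{3/4}$ in (ii), so (P3) fails in both. ∎

## V. CONCLUSION

The stability theorems of [1] fail because unequal scaling matrices change the point at which the agents' updates balance. Once the mismatch is included, the second- and fourth-order bounds follow from one inequality under the original hypotheses. With Lipschitz regularity at the minimizer, the mean bound follows as well, and the correction in the first two bounds is necessary. Whether actual BFGS matrices give an $O(\mu)$ mean error for a shared cost is not settled here.

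## APPENDIX A
## THE ONE-STEP INEQUALITY

Translate so that $\omega^o=0$ and $J(0)=0$. We repeatedly use an elementary fact: for finite nonnegative sequences and $0<a\le1$,

$$
u_i\le(1-a)u_{i-1}+f_{i-1}\ \text{ for all } i\quad\Longrightarrow\quad\limsup u_i\le a^{-1}\limsup f_i .\tag{5}
$$

Let $\omega_i=\operatorname{col}\{\omega_{k,i}\}$ and $d_i=\operatorname{col}\{\omega_{k,i}-x_i\}$. Define $g_i$ by writing (1) as $\omega_i=(A^T\otimes I)\omega_{i-1}-\mu g_i$.

*Disagreement.* Put $\Pi=\mathbb 1p^T\otimes I$ and $R=A^T\otimes I-\Pi$. Then $d_i=Rd_{i-1}-\mu(I-\Pi)g_i$. By the Perron–Frobenius theorem, $R$ has spectral radius less than one. So $|v|=\sum_{j\ge0}\|R^jv\|$ is a norm, and $|Rv|=|v|-\|v\|\le\rho|v|$ for some $\rho\in(0,1)$. Hence

$$
|d_i|\le\rho|d_{i-1}|+C\mu\|g_i\| .\tag{6}
$$

*Centroid.* Average (1) with the weights $p_k$, and use $Ap=p$ and (3):

$$
x_i=x_{i-1}-\mu\big(\bar Y_{i-1}\nabla J(x_{i-1})+\varepsilon_{i-1}+r_{i-1}+n_i\big),\tag{7}
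$$

where

$$
r_i=\sum_kq_kY_{k,i}\big(\nabla J_k(\psi_{k,i})-\nabla J_k(x_i)\big),\qquad n_i=\sum_kq_kY_{k,i-1}s_{k,i}.
$$

Here $\mathbf E[n_i\mid\mathcal F_{i-1}]=0$ and $\|x_i-x_{i-1}\|\le C\mu\|g_i\|$. Also $\|r_i\|\le C|d_i|$, because $\psi_{k,i}-x_i$ is a convex combination of the blocks of $d_i$.

*Lyapunov function.* Let

$$
U_i=J(x_i)+|d_i|^2 .
$$

Since $\frac\nu2\|x\|^2\le J(x)\le\frac L2\|x\|^2$, we have $C^{-1}\|\omega_i\|^2\le U_i\le C\|\omega_i\|^2$. The gradients grow at most linearly, so Assumption 1 and Jensen's inequality give

$$
\mathbf E\big[\|g_i\|^m+\|n_i\|^m\mid\mathcal F_{i-1}\big]\le C(1+U_{i-1})^{m/2},\qquad m=1,2,4.\tag{8}
$$

By induction, every iterate has a finite fourth moment.

**Lemma 1.** Let Assumption 1 hold. Put $\kappa=c_1\nu$ and $z_i=-\nabla J(x_{i-1})^Tn_i$. For small $\mu$,

$$
U_i\le(1-\kappa\mu)U_{i-1}+\mu z_i+C\mu\|\varepsilon_{i-1}\|^2+C\mu^2\|g_i\|^2 .\tag{9}
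$$

*Proof:* Symbols without a time index refer to time $i-1$. Young's inequality and the strong convexity bound $\|\nabla J(x)\|^2\ge2\nu J(x)$ give

$$
\nabla J(x)^T\big(\bar Y\nabla J(x)+\varepsilon+r\big)\ge\frac{c_1}{2}\|\nabla J(x)\|^2-\frac{\|\varepsilon+r\|^2}{2c_1}\ge\kappa J(x)-C\big(\|\varepsilon\|^2+|d|^2\big).
$$

Insert this and (7) into $J(x_i)\le J(x)+\nabla J(x)^T(x_i-x)+\frac L2\|x_i-x\|^2$:

$$
J(x_i)\le(1-\kappa\mu)J(x)+\mu z_i+C\mu\big(\|\varepsilon\|^2+|d|^2\big)+C\mu^2\|g_i\|^2 .
$$

Squaring (6), with $(\rho s+t)^2\le\rho s^2+t^2/(1-\rho)$, gives

$$
|d_i|^2\le\rho|d|^2+C\mu^2\|g_i\|^2 .
$$

Add the last two inequalities, and take $\mu$ so small that $\rho+C\mu\le1-\kappa\mu$. ∎

## APPENDIX B
## PROOF OF THEOREM 1

Let $u_i=\mathbf EU_i$. Take expectations in (9), using $\mathbf Ez_i=0$ and (8):

$$
u_i\le(1-\kappa\mu)u_{i-1}+C\mu\,\mathbf E\|\varepsilon_{i-1}\|^2+C\mu^2(1+u_{i-1}).
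$$

For small $\mu$, the total coefficient of $u_{i-1}$ is at most $1-\kappa\mu/2$. Apply (5). ∎

## APPENDIX C
## PROOF OF THEOREM 2

Now let $u_i=(\mathbf EU_i^2)^{1/2}$, and write $u=u_{i-1}$. From $\|\nabla J(x_{i-1})\|^2\le CU_{i-1}$ and (8), we get $\mathbf Ez_i^2\le C_0u(1+u)$ for a constant $C_0$. Since $\mathbf E[z_i\mid\mathcal F_{i-1}]=0$, the variables $z_i$ and $U_{i-1}$ are orthogonal. Hence, for $\kappa\mu\le1/2$,

$$
\mathbf E\big[(1-\kappa\mu)U_{i-1}+\mu z_i\big]^2\le(1-\kappa\mu)^2u^2+C_0\mu^2u(1+u)\le\big[(1-\kappa\mu)u+C_0\mu^2(1+u)\big]^2 .
$$

As $U_i\ge0$, we may take $L^2$ norms in (9). Minkowski's inequality and (8) give

$$
u_i\le(1-\kappa\mu)u_{i-1}+C\mu\big(\mathbf E\|\varepsilon_{i-1}\|^4\big)^{1/2}+C\mu^2(1+u_{i-1}).
$$

This has the same form as the recursion in Appendix B. Apply (5) in the same way and square. ∎

## APPENDIX D
## PROOF OF THEOREM 3

Let $e=\limsup\mathbf E\|\omega_i\|^2$. By Theorem 1, we may assume that $e$ is finite. From (5), (6), and (8),

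$$
\limsup\mathbf E|d_i|\le C\mu(1+e)\le C(\mu+e).\tag{10}
$$

Put $H=\nabla^2J(0)$ and $\bar Y^o=\sum_kq_kY_k^o$. Assumption 2 gives $\|\nabla J(x)-Hx\|\le K\|x\|^2$ and $\|\bar Y_i-\bar Y^o\|\le K\|\omega_i\|$. Therefore

$$
\|\bar Y_i\nabla J(x_i)-\bar Y^oHx_i\|\le C\|\omega_i\|^2 .
$$

Taking expectations in (7) and using (10), we obtain

$$
\mathbf Ex_i=(I-\mu\bar Y^oH)\,\mathbf Ex_{i-1}-\mu f_{i-1},\qquad\limsup\|f_i\|\le\limsup\|\mathbf E\varepsilon_i\|+C(\mu+e).
$$

The symmetric matrix $H^{1/2}\bar Y^oH^{1/2}$ has its eigenvalues in $[\kappa,c_2L]$. So, for $\mu\le1/(c_2L)$,

$$
\|H^{1/2}\mathbf Ex_i\|\le(1-\kappa\mu)\|H^{1/2}\mathbf Ex_{i-1}\|+C\mu\|f_{i-1}\| .
$$

By (5), $\limsup\|\mathbf Ex_i\|\le C\limsup\|f_i\|$. Finally, $\|\mathbf E\omega_{k,i}\|\le\|\mathbf Ex_i\|+\mathbf E|d_i|$. Use (10), and bound $e$ by Theorem 1. ∎

## APPENDIX E
## PROOF OF THEOREM 4

Let $e_m=\limsup\mathbf E\|\omega_i\|^m$, which we may assume finite. We have

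$$
\varepsilon_i-b=\sum_kq_kY_{k,i}\big[\nabla J_k(x_i)-\nabla J_k(0)-\nabla J(x_i)\big]+\sum_kq_k(Y_{k,i}-Y_k^o)\nabla J_k(0),
$$

so $\|\varepsilon_i-b\|\le C\|\omega_i\|$. The drift $h_i=\bar Y_i\nabla J(x_i)+\varepsilon_i+r_i$ in (7) therefore also satisfies $\|h_i-b\|\le C\|\omega_i\|$. Since $\mathbf Ex_n$ is bounded,

$$
\frac1n\sum_{i=0}^{n-1}\mathbf Eh_i=\frac{\mathbf Ex_0-\mathbf Ex_n}{\mu n}\longrightarrow0 .
$$

It follows that $\|b\|\le C\limsup\mathbf E\|\omega_i\|\le Ce_m^{1/m}$, and hence $\limsup\mathbf E\|\varepsilon_i\|^m\le Ce_m$. The theorem follows from $e_m\le C\max_k\limsup\mathbf E\|\omega_{k,i}\|^m$. ∎
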